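\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\ai}{\mathfrak{a}_{\infty}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fin}{\hfill$\triangleleft$}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Rescaling and square-root acceleration\\ of greedy coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
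Zverovich, Hutchings and Gauthier showed that greedy coordinate descent with optimal rescaling minimises a convex quadratic map at an asymptotic rate of at most $1-\iota_Q\ai$. We interleave their iteration with randomised low-dimensional corrections, which at most double the number of matrix-column calls. The resulting method keeps their bound on every run. In expectation, it converges from the first iteration with exponent $\sqrt{\mu\fb}$ in place of $\iota_Q\ai$, up to logarithmic factors. Here $\mu\geqslant\iota_Q$ is the Gauss--Southwell constant, and $\fb$ is defined from Kolmogorov widths; it lies between $\ai/(r-1)$ and $\ai$ for a matrix of rank $r$. The square root thus applies to the constant of the greedy rule itself, and no eigenvalue enters the rate. On a family of kernel matrices of order $N$, a nearly linear number of column calls suffices, whereas the uncorrected descent needs order $N^2$ calls under every coordinate rule.
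\end{abstract}

\tableofcontents

\section{Introduction}

Minimising a convex quadratic map $D$ amounts to solving a linear system $Qx=c$, with $Q$ symmetric positive-semidefinite (SPSD) of order $N$. When $Q$ is too large to store or factorise, it is natural to access it one column at a time while keeping few vectors in memory. Coordinate descent (CD) operates in this way, and its cost is measured by the number of columns it calls.

Zverovich, Hutchings and Gauthier \cite{ZHG} apply CD to the relaxed map $R(x)=\min_{s\geqslant0}D(sx)$. Their main theorem bounds the asymptotic rate of two greedy rules by $1-\iota_Q\ai$. The constant $\iota_Q$ is proportional to the smallest non-zero eigenvalue $\lambda_{\min}$ of $Q$, and $\ai\geqslant1$ measures the gain due to rescaling. Rusu \cite{Rusu} studies the same iteration with randomised and block rules. Campbell and Broderick \cite{CB} had analysed a version with non-negative weights, in terms of an angular constant. More generally, greedy rules are governed by a geometric constant $\mu\geqslant\iota_Q$ (see \cite{Nutini,Loc17}), which can be far larger than $\iota_Q$.

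Accelerated methods bring in a square root. For a matrix with unit diagonal, accelerated randomised CD needs $\mathcal O(N/\sqrt{\lambda_{\min}})$ calls per digit of accuracy \cite{LS,AZ}. The semi-greedy variants of \cite{LFM,Loc18} are analysed in a Hilbert norm attached to a fixed sampling distribution. Finer spectral bounds also exist. The quantity $\sum_j(\lambda_j/\lambda_{\min})^{1/2}$ appears in \cite{Yue} for dense Gaussian directions, and the recursive preconditioners of Derezi\'nski and Sidford \cite{DS} are governed by generalised means of the ratios $\lambda_j/\lambda_{\min}$. None of these guarantees is expressed through $\mu$.

Here we accelerate the greedy rate itself. We add occasional subspace corrections to the descent of \cite{ZHG} and prove that, up to logarithmic factors, its exponent $\iota_Q\ai$ can be replaced by
\[
\sqrt{\mu\fb}\ \geqslant\ \sqrt{\frac{\iota_Q\ai}{r-1}}\ \geqslant\ \iota_Q\ai ,
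\]
with $r$ the rank of $Q$ (Theorem~\ref{thm:main}). The term $\ai$ describes how close the columns of $Q$ are to a line, and $\fb$ accounts for subspaces of every dimension; the method never computes these subspaces. The bound is non-asymptotic, and the amortised cost of an iteration remains $\mathcal O(N)$ in the default setting. Some change to the algorithm is necessary, since no choice of coordinates achieves this rate alone (Theorem~\ref{thm:lower} and Section~\ref{sec:examples}).

Several ingredients come from earlier work. Acceleration through orthogonality to a sum of past gradients is due to Nemirovski \cite{Nem}; see also \cite{NZ}. Its simultaneous use on blocks whose lengths are powers of two is due to Karimi and Vavasis \cite{KV}, and the benefit of a long memory under sampling noise is studied in \cite{Yar}. We also use the $\ell^p$ mirror map \cite{NY}, Maurey's sparsification \cite{Pis} and the effective dimension \cite{Zhang}. Compactness of the dictionary is known to speed up the orthogonal greedy algorithm \cite{SX}, which keeps every selected column. The new step is to control sparsified increments of the mirror map by Kolmogorov widths, without losing a constant factor at each scale (Lemmas~\ref{lem:sparse} and \ref{lem:block}).

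Section~\ref{sec:frame} fixes the setting, and Section~\ref{sec:potentials} introduces $\mu$ and $\fb$. The corrected descent is defined and analysed in Section~\ref{sec:CD}. Section~\ref{sec:examples} compares the available bounds on kernel matrices, and Section~\ref{sec:discussion} concludes.

\section{Framework and notations}
\label{sec:frame}

We write $[N]=\{1,\dots,N\}$, with $N\geqslant3$. The canonical basis of $\BR^N$ is $\{e_i\}_{i\in[N]}$, and $\|\cdot\|_p$ is the $\ell^p$ norm. Arithmetic is assumed to be exact.

\paragraph{Quadratic and relaxed maps.}
Let $Q\in\BR^{N\times N}$ be SPSD, of rank $r$ and with positive diagonal, and let $c=Q\alpha\neq0$. We set
\[
D(x)=(x-\alpha)^TQ(x-\alpha)
\quad\text{and}\quad
R(x)=\min_{s\geqslant0}D(sx)=D(s_xx),
\]
where $s_x=c^Tx/(x^TQx)$ if $c^Tx>0$, and $s_x=0$ otherwise. Both maps can be evaluated from $Q$ and $c$, up to an additive constant.

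\paragraph{Potentials and residuals.}
Let $\CH$ be the range of $Q$, with inner product $\langle f,g\rangle=f^TQ^{\dag}g$ and norm $\|\cdot\|_\CH$. The vector $Qu$ is the \emph{potential} of $u$, and
\[
\langle Qu,f\rangle=u^Tf,\qquad u\in\BR^N,\ f\in\CH .
\]
Let $\Pi_x$ be the orthogonal projection of $\CH$ onto the orthogonal complement of $Qx$. The \emph{residual} $h(x)=c-s_xQx$ satisfies $R(x)=\|h(x)\|_\CH^2$, and $h(x)=\Pi_xc$ when $c^Tx>0$. The distance from $Qe_i$ to $\vspan\{c\}$ is denoted by $\delta_i=\|\Pi_\alpha Qe_i\|_\CH$.

\paragraph{Exact coordinate descent.}
Set
\[
R_*=\min_{i\in[N]}\min\{R(e_i),R(-e_i)\}=R(0)\min_{i\in[N]}\delta_i^2/Q_{i,i}<R(0).
\]
If $R_*=0$, a single coordinate solves the problem. We therefore assume $R_*>0$, which forces $r\geqslant2$. We call $x$ \emph{admissible} if $R(x)\leqslant R_*$. This is the initialisation condition of \cite{ZHG}, and the best of the vectors $\pm e_i$ satisfies it.

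By \cite[Theorem~3.2 and Corollary~3.1]{ZHG}, an exact line search for $R$ from an admissible $x$ along $e_i$ returns a minimiser $x^+$ of $R$ over $\vspan\{x,e_i\}$. Hence $h(x)-h(x^+)$ is the orthogonal projection of $h(x)$ onto $\vspan\{\Pi_xQe_i\}$, and
\begin{equation}\label{eq:step}
R(x)-R(x^+)=\|h(x)-h(x^+)\|_\CH^2=\frac{[h(x)]_i^2}{\|\Pi_xQe_i\|_\CH^2},
\end{equation}
with $0/0=0$. The \emph{best-improvement (BI) rule} selects an index maximising \eqref{eq:step}, and the \emph{$\CH$ rule} an index maximising $[h(x)]_i^2/Q_{i,i}$. With
\[
\iota_Q=\frac{\lambda_{\min}}{N\max_iQ_{i,i}}
\quad\text{and}\quad
\ai=\min_{i\in[N]}\frac{Q_{i,i}}{\delta_i^2},
\]
Theorem~4.3 of \cite{ZHG} states that, for either rule and every $\varepsilon\in(0,1)$, there is $k_\varepsilon$ such that
\begin{equation}\label{eq:old}
R(x^{(k)})\leqslant\big(1-(1-\varepsilon)\iota_Q\ai\big)^{k-k_\varepsilon}R(x^{(k_\varepsilon)}),\qquad k\geqslant k_\varepsilon .
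\end{equation}

\paragraph{Normalisation.}
Let $W$ be the diagonal part of $Q$. Replacing $(Q,c)$ by $(W^{-1/2}QW^{-1/2},W^{-1/2}c)$ is a change of variables which preserves both rules and $\ai$. It does not decrease $\iota_Q$, because the non-zero eigenvalues of the new matrix are those of $Q^{1/2}W^{-1}Q^{1/2}\succeq Q/\max_iQ_{i,i}$. From now on, we assume $Q_{i,i}=1$ for all $i$.

\section{Properties of the coordinate potentials}
\label{sec:potentials}

The Gauss--Southwell constant (see \cite{Nutini,Loc17}) is
\[
\mu=\min\big\{\|f\|_\infty^2 : f\in\CH,\ \|f\|_\CH=1\big\}.
\]
For $n\geqslant1$, we consider the Kolmogorov width
\[
d_n=\min_{U}\max_{i\in[N]}\dist_\CH(Qe_i,U),
\]
where $U$ ranges over the subspaces of $\CH$ that contain $c$ and have dimension at most $n$. The sequence $(d_n)$ is non-increasing and vanishes for $n\geqslant r$. Its first term gives $\ai=1/d_1^2$. We define
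\[
\sigma=\max_{n\geqslant1}\sqrt n\,d_n,\qquad
\fb=\frac1{\sigma^2},\qquad
\kappa=\frac1{\sqrt{\mu\fb}} .
\]

\begin{lemma}\label{lem:compare}
We have $\iota_Q\leqslant\mu\leqslant1/\ai$ and $\ai/(r-1)\leqslant\fb\leqslant\ai$. Moreover,
\[
\iota_Q\ai\leqslant\sqrt{\iota_Q\ai/(r-1)}\leqslant\sqrt{\mu\fb}\leqslant1 .
\]
\end{lemma}

\begin{proof}
The bounds on $\fb$ follow from the properties of $(d_n)$. For $f\in\CH$, we have $N\|f\|_\infty^2\geqslant\|f\|_2^2\geqslant\lambda_{\min}\|f\|_\CH^2$, so $\mu\geqslant\iota_Q$. Let $f_1,\dots,f_{r-1}$ be an orthonormal basis of the orthogonal complement of $c$ in $\CH$. For each $i$,
\[
\sum_j[f_j]_i^2=\sum_j\langle Qe_i,f_j\rangle^2=\delta_i^2\leqslant1/\ai .
\]
Thus $\mu\leqslant\|f_1\|_\infty^2\leqslant1/\ai$. Summing over $i$ gives $(r-1)\lambda_{\min}\leqslant N/\ai$, that is, $\iota_Q\ai\leqslant1/(r-1)$. The last assertion follows.
\end{proof}

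For an admissible $x$, we set $\varrho(x)=\sqrt{R(x)/R_*}\leqslant1$.

\begin{lemma}\label{lem:angle}
If $x$ is admissible, then $\big|\|\Pi_xQe_i\|_\CH-\delta_i\big|\leqslant\varrho(x)\delta_i$ for all $i\in[N]$. In particular, $\|\Pi_xQe_i\|_\CH\leqslant2d_1\leqslant2\sigma$.
\end{lemma}

\begin{proof}
The operator norm of $\Pi_x-\Pi_\alpha$ is the sine of the angle between $Qx$ and $c$, namely $\sqrt{R(x)/R(0)}$. The definition of $R_*$ gives $\|Qe_i\|_\CH\leqslant\delta_i\sqrt{R(0)/R_*}$, and we multiply the two quantities.
\end{proof}

Computing the potential of a dense vector $u$ takes $N$ column calls, so we replace $u$ by its \emph{sparsification of order $m$}. This is $z=u$ if $m\geqslant N$ or $u=0$. Otherwise, it is
\[
z=\frac{\|u\|_1}{m}\sum_{j=1}^m\sign(u_{i_j})e_{i_j},
\]
where $i_1,\dots,i_m$ are drawn independently with probabilities $\pi_i=|u_i|/\|u\|_1$. In every case, $Qz$ costs at most $\min\{m,N\}$ calls.

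The next lemma shows that a vector orthogonal to $z$ is nearly orthogonal to $u$ on average, even when it is chosen after $z$.

\begin{lemma}\label{lem:sparse}
Fix an admissible $x$, vectors $u\in\BR^N$ and $f_0\in\CH$, and $\eta>0$. Let $z$ be a sparsification of $u$ of order $m$. Let $f$ be a square-integrable random element of $\CH$, which may depend on $z$, such that $z^Tf=x^Tf=0$. Then
\[
\E[u^Tf]\leqslant\|u\|_1\sqrt{\frac{4\sigma}{\eta m}}\,
\Big(\E\|f\|_\infty^2+\eta^2\,\E\|f-f_0\|_\CH^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $m<N$ and $u\neq0$, since otherwise $u^Tf=0$. Set $q_i=\Pi_xQe_i$, and consider the operators $C=\sum_i\pi_i\,q_i\otimes q_i$ and $T=C+\eta^2I$ on $\CH$. The vector $\xi=\Pi_xQ(u-z)$ is an average of $m$ independent centred vectors, and
\[
\E[\xi\otimes\xi]\preceq\|u\|_1^2\,C/m .
\]
As $\Pi_xf=f$, we have $u^Tf=(u-z)^Tf=\langle\xi,f\rangle$. With $\tilde f=f-\E f$, the Cauchy--Schwarz (CS) inequality gives
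\[
\E[u^Tf]=\E\langle\xi,\tilde f\rangle
\leqslant\Big(\frac{\|u\|_1^2}{m}\tr(CT^{-1})\Big)^{1/2}\big(\E\langle\tilde f,T\tilde f\rangle\big)^{1/2}.
\]
Centring at the mean minimises second moments. Hence $\E\|\tilde f\|_\CH^2\leqslant\E\|f-f_0\|_\CH^2$, and
\[
\E\langle\tilde f,C\tilde f\rangle\leqslant\E\langle f,Cf\rangle=\E\sum_i\pi_if_i^2\leqslant\E\|f\|_\infty^2 .
\]

It remains to show that $\tr(CT^{-1})\leqslant4\sigma/\eta$. We use $CT^{-1}\preceq I$ and $CT^{-1}\preceq C/\eta^2$. If $\sigma<\eta$, Lemma~\ref{lem:angle} gives $\tr(C)/\eta^2\leqslant4\sigma^2/\eta^2\leqslant4\sigma/\eta$. If $\sigma\geqslant\eta$, take $n=\lceil\sigma/\eta\rceil\leqslant2\sigma/\eta$ and a subspace $U$ attaining $d_n$. Each $q_i$ is within distance $d_n$ of $\Pi_xU$, whose dimension is at most $n$. Splitting the trace between $\Pi_xU$ and its orthogonal complement, we obtain
\[
\tr(CT^{-1})\leqslant n+\frac{d_n^2}{\eta^2}\leqslant n+\frac{\sigma^2}{n\eta^2}\leqslant\frac{3\sigma}{\eta}.\qedhere
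\]
\end{proof}

\section{Coordinate descent with subspace corrections}
\label{sec:CD}

\subsection{Preliminaries: the uncorrected descent}

We begin with the progress made by one greedy iteration.

\begin{lemma}\label{lem:onestep}
An iteration of exact CD with $\CH$ or BI rule from an admissible $x$ satisfies
\[
R(x)-R(x^+)\geqslant\frac{\|h(x)\|_\infty^2}{(1+\varrho(x))^2d_1^2}
\geqslant\max\Big\{\frac{\|h(x)\|_\infty^2}{4\sigma^2},\ \frac{\mu\ai R(x)}{(1+\varrho(x))^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The $\CH$ rule selects $i$ with $|[h(x)]_i|=\|h(x)\|_\infty$, so \eqref{eq:step} and Lemma~\ref{lem:angle} give the first inequality. The BI rule decreases $R$ at least as much. The second inequality follows from the definitions.
\end{proof}

Near the solution, the best that a coordinate rule can guarantee is described by
\[
\mu_\infty=\min\Big\{\max_{i\in[N]}f_i^2/\delta_i^2 : f\in\CH,\ \|f\|_\CH=1,\ \langle f,c\rangle=0\Big\}\geqslant\mu\ai .
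\]
This is the two-sided analogue of the squared angular constant of \cite{CB}.

\begin{theorem}\label{thm:lower}
There are admissible vectors $x^{(0)}$, arbitrarily close to $\alpha$, from which every sequence of exact coordinate line searches for $R$ satisfies $R(x^{(k)})>R(x^{(0)})/4$ for all $k\leqslant1/(5\mu_\infty)$.
\end{theorem}

\begin{proof}
Let $f$ attain $\mu_\infty$, and take $x^{(0)}=\alpha-\varepsilon Q^\dag f$ with $\varepsilon>0$. Write $R_k=R(x^{(k)})$. The optimal rescaling of $x^{(0)}$ is $s=\|c\|_\CH^2/(\|c\|_\CH^2+\varepsilon^2)$, and
\[
h(x^{(0)})=(1-s)c+s\varepsilon f,\qquad R_0=s\varepsilon^2,\qquad\langle f,h(x^{(0)})\rangle=\sqrt{sR_0}.
\]
Thus $x^{(0)}$ is admissible for small $\varepsilon$. As $\varepsilon\to0$, we have $\Pi_x\to\Pi_\alpha$ uniformly on $\{x:R(x)\leqslant R_0\}$, by the proof of Lemma~\ref{lem:angle}. On this set, and for all $i$,
\[
\langle f,\Pi_xQe_i\rangle^2\leqslant\big(\mu_\infty+o(1)\big)\|\Pi_xQe_i\|_\CH^2 .
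\]
The line search from $x^{(j)}$ changes the residual by a multiple of some $\Pi_{x^{(j)}}Qe_i$, with squared norm $R_j-R_{j+1}$. By CS,
\begin{align*}
\sqrt{R_k}\geqslant\langle f,h(x^{(k)})\rangle
&\geqslant\sqrt{sR_0}-\sqrt{\mu_\infty+o(1)}\sum_{j<k}\sqrt{R_j-R_{j+1}}\\
&\geqslant\Big(\sqrt s-\sqrt{k(\mu_\infty+o(1))}\Big)\sqrt{R_0}.
\end{align*}
For $k\leqslant1/(5\mu_\infty)$, the last bracket is at least $1-5^{-1/2}-o(1)$, which exceeds $1/2$ for small $\varepsilon$.
\end{proof}

\subsection{The corrected descent}

Set $L=\lceil\log_2N\rceil\geqslant2$. Let $J$ be the gradient of $g\mapsto\frac12\|g\|_L^2$, that is,
\[
[J(g)]_i=\|g\|_L^{2-L}|g_i|^{L-1}\sign(g_i),\qquad J(0)=0 .
\]
For an integer $t\geqslant1$, let $\nu(t)$ be the largest power of two dividing $t$, and put $t^-=t-\nu(t)$. We define $A(0)=\{0\}$ and $A(t)=A(t^-)\cup\{t\}$. Thus $A(t)$ is obtained by clearing the binary digits of $t$ one at a time, from the right.

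The method has one integer parameter $M\geqslant1$, its \emph{depth}. It runs in \emph{cycles} of $2^M$ \emph{rounds}, indexed by $t=0,\dots,2^M-1$. Round $t$ starts from a vector $x_t$ and produces a residual $h_t$ and a vector $x_{t+1}$. We write
\[
g_{a,t}=\sum_{a\leqslant j<t}h_j,\qquad g_{a,a}=0 .
\]
Round $t$ consists of three steps.
\begin{enumerate}
\item If $t=0$, set $V_0=\vspan\{x_0\}$. Otherwise, for each $a\in A(t^-)$, use fresh randomness to draw a sparsification $z_{a,t}$, of order $L^2\nu(t)$, of
\[
u_{a,t}=J(g_{a,t})-J(g_{a,t^-}),
\]
and set $V_t=V_{t^-}+\vspan\{x_t\}+\vspan\{z_{a,t}:a\in A(t^-)\}$.
\item Let $y_t$ minimise $D$ over $V_t$, and set $h_t=c-Qy_t$.
\item From $y_t$, perform $L^3M$ iterations of exact CD for $R$ with $\CH$ or BI rule. The result is $x_{t+1}$.
\end{enumerate}
Steps 1 and 2 form the \emph{correction}. The first cycle starts from an admissible $x^{(0)}$, and each later cycle starts from the output of the previous one. We denote by $x^{(k)}$ the output of the $k$-th CD iteration, counted over all cycles. Ties between coordinates may be broken arbitrarily. The minimiser $y_t$ is selected by a fixed rule, so each random vector below takes finitely many values.

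Since $V_t$ is a linear space containing $x_t$, we have $R(y_t)=D(y_t)\leqslant R(x_t)$. Hence $R$ never increases, all the iterates are admissible, and
\begin{equation}\label{eq:galerkin}
h_t=h(y_t),\qquad v^Th_t=0\ \text{ for all }v\in V_t,\qquad R(y_t)=\alpha^Th_t .
\end{equation}

A \emph{block} is a set of rounds $[p,p+n)$ within a cycle, where $n$ is a power of two dividing $p$. Repeatedly applying $t\mapsto t^-$ to an element of this block leads to $p$. Therefore
\begin{equation}\label{eq:nested}
A(p)\subseteq A(t)\quad\text{and}\quad V_p\subseteq V_t,\qquad p\leqslant t<p+n .
\end{equation}

\begin{lemma}\label{lem:calls}
Given $Qx^{(0)}$, computing $x^{(k)}$ takes at most $2k$ column calls.
\end{lemma}

\begin{proof}
Each CD iteration calls one column and updates the potential of the iterate. Each stored vector is kept with its potential, so a correction calls columns only for the vectors $Qz_{a,t}$, of which there are at most $M$.

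Put $m_l=\min\{L^22^l,N\}$ and $m_{-1}=0$. We have $m_0\leqslant L^2$ and $m_l-m_{l-1}\leqslant L^22^{l-1}$ for $l\geqslant1$; this difference vanishes for $l>L$. The corrections of rounds $1,\dots,t$ thus call at most
\[
M\sum_{l\geqslant0}(m_l-m_{l-1})\lfloor t/2^l\rfloor\leqslant Mt\,(L^2+L^3/2)\leqslant tL^3M
\]
columns. This is the number of CD iterations preceding round $t$ in the cycle.
\end{proof}

\subsection{Square-root acceleration}

\begin{theorem}\label{thm:main}
Let $\{x^{(k)}\}_{k\geqslant0}$ be generated by the corrected descent with $\CH$ or BI rule, from an admissible $x^{(0)}$.
\begin{enumerate}[label=(\roman*)]
\item On every run and for all $k\geqslant0$,
\[
R(x^{(k+1)})\leqslant\Big(1-\frac{\mu\ai}{(1+\varrho(x^{(k)}))^2}\Big)R(x^{(k)}).
\]
In particular, \eqref{eq:old} holds, with $\mu$ in place of $\iota_Q$.
\item If $2^M\geqslant44L\kappa$, then for all $k\geqslant0$,
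\[
\E R(x^{(k)})\leqslant4\exp\Big(-\frac{k\sqrt{\mu\fb}}{64L^4M}\Big)R(x^{(0)}).
\]
\end{enumerate}
\end{theorem}

The proof of (ii) shows that the residuals of a block largely cancel in $\ell^\infty$ norm. We track this cancellation through the Bregman divergence
\[
B(g',g)=\|g'\|_L^2-\|g\|_L^2-2J(g)^T(g'-g).
\]
Lemma~\ref{lem:bregman} collects its standard properties, which are verified in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:bregman}
For all $g$, $g'$ and $f\in\BR^N$, we have $\|f\|_\infty^2\leqslant B(f,0)$ and
\begin{gather}
B(g'+f,g)=B(g',g)+B(g'+f,g')+2\big(J(g')-J(g)\big)^Tf,\label{eq:three}\\
0\leqslant B(g+f,g)\leqslant4L\|f\|_\infty^2,\label{eq:smooth}\\
\|J(g')-J(g)\|_1^2\leqslant4L\,B(g',g).\label{eq:coco}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:block}
For every block $[p,p+n)$, we have
\[
\E\|g_{p,p+n}\|_\infty^2\leqslant(22L\sigma)^2\,\E\big[R(x_p)-R(x_{p+n})\big].
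\]
\end{lemma}

\begin{proof}
Set $w_0=8L\sigma$ and $w_l^2=w_0^2(1+2/L)^{\min\{l,L\}}$, so that $w_0\leqslant w_l\leqslant\mathrm{e}\,w_0\leqslant22L\sigma$. We show by induction on $l$ that, for every block $[p,p+2^l)$ and every $a\in A(p)$,
\begin{equation}\label{eq:induction}
\E B(g_{a,p+2^l},g_{a,p})\leqslant w_l^2\,\E\big[R(x_p)-R(x_{p+2^l})\big].
\end{equation}
The lemma follows from the case $a=p$.

For $l=0$, we apply \eqref{eq:smooth}, and then Lemma~\ref{lem:onestep} at $y_p$. This gives
\[
B(g_{a,p}+h_p,g_{a,p})\leqslant4L\|h_p\|_\infty^2\leqslant16L\sigma^2\big(R(x_p)-R(x_{p+1})\big),
\]
and $16L\sigma^2\leqslant w_0^2$.

Assume that \eqref{eq:induction} holds for $l$, and put $n=2^l$. Consider a block $[p,p+2n)$ and $a\in A(p)$. The midpoint $t=p+n$ satisfies $\nu(t)=n$ and $t^-=p$. Write $f=g_{t,t+n}$ and
\[
\Delta_1=\E\big[R(x_p)-R(x_t)\big],\qquad\Delta_2=\E\big[R(x_t)-R(x_{t+n})\big].
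\]
As $a\in A(t)$, the induction hypothesis applies to both halves of the block, and \eqref{eq:three} gives
\begin{equation}\label{eq:merge}
\E B(g_{a,p+2n},g_{a,p})\leqslant w_l^2(\Delta_1+\Delta_2)+2\,\E[u_{a,t}^Tf].
\end{equation}
By \eqref{eq:galerkin} and \eqref{eq:nested} for the block $[t,t+n)$, we have $z_{a,t}^Tf=x_t^Tf=0$. If $l\geqslant L$, then $L^2n\geqslant N$ and $z_{a,t}=u_{a,t}$. The last term of \eqref{eq:merge} then vanishes, which proves \eqref{eq:induction} for $l+1$.

Suppose now that $l<L$. We need three estimates. First, \eqref{eq:coco} and the induction hypothesis on $[p,t)$ give
\[
\E\|u_{a,t}\|_1^2\leqslant4Lw_l^2\Delta_1 .
\]
Second, the induction hypothesis on $[t,t+n)$, used with the index $t\in A(t)$, gives
\[
\E\|f\|_\infty^2\leqslant\E B(g_{t,t+n},0)\leqslant w_l^2\Delta_2 .
\]
Third, for $t\leqslant j<t+n$, the vector $h(x_t)-h_j$ is the potential of $y_j-s_{x_t}x_t\in V_j$. It is therefore orthogonal to $h_j$ in $\CH$, and
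\[
\|h(x_t)-h_j\|_\CH^2=R(x_t)-R(y_j)\leqslant R(x_t)-R(x_{t+n}).
\]
The triangle inequality then yields
\[
\E\|f-nh(x_t)\|_\CH^2\leqslant n^2\Delta_2 .
\]

The vectors $x_t$ and $u_{a,t}$ are determined before the draws of round $t$. Conditionally on all that precedes these draws, we apply Lemma~\ref{lem:sparse} with $x=x_t$, $f_0=nh(x_t)$, $m=L^2n$ and $\eta=w_0/n$. For these values, $4\sigma/(\eta m)=1/(2L^3)$. Taking expectations and using CS, we obtain
\begin{align*}
2\,\E[u_{a,t}^Tf]
&\leqslant2\,\big(4Lw_l^2\Delta_1\big)^{1/2}\,(2L^3)^{-1/2}\,\big((w_l^2+w_0^2)\Delta_2\big)^{1/2}\\
&\leqslant\frac4Lw_l^2\sqrt{\Delta_1\Delta_2}\leqslant\frac2Lw_l^2(\Delta_1+\Delta_2).
\end{align*}
Together with \eqref{eq:merge}, this proves \eqref{eq:induction} for $l+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iteration producing $x^{(k+1)}$ starts from a vector $y$ with $R(y)\leqslant R(x^{(k)})$. Since $\mu\ai\leqslant1$, the inequality in (i) follows from Lemma~\ref{lem:onestep}. Each iteration thus multiplies $R$ by at most $1-\mu\ai/4$. Hence $\varrho(x^{(k)})\to0$ uniformly over all runs, which gives \eqref{eq:old}.

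For (ii), consider a block $[p,p+n)$ and put $g=g_{p,p+n}$. By \eqref{eq:galerkin} and \eqref{eq:nested}, we have $x_p^Tg=0$, and so
\begin{equation}\label{eq:certificate}
nR(x_{p+n})\leqslant\sum_{p\leqslant j<p+n}R(y_j)=\alpha^Tg=\langle h(x_p),g\rangle
\leqslant\sqrt{R(x_p)}\,\|g\|_\CH .
\end{equation}
As $\|g\|_\CH\leqslant\|g\|_\infty/\sqrt\mu$ and $\kappa=\sigma/\sqrt\mu$, CS and Lemma~\ref{lem:block} give
\[
\E R(x_{p+n})\leqslant\frac{22L\kappa}{n}\,\E R(x_p).
\]
Recall that $\kappa\geqslant1$, and let $n$ be the power of two in $[44L\kappa,88L\kappa)$. By assumption $n\leqslant2^M$, so the blocks of length $n$ tile every cycle. The number $\theta=n/(22L\kappa)$ lies in $[2,4)$, where $1/\theta\leqslant2^{-\theta/2}$. Each block contains $nL^3M$ iterations, and $R$ never increases. Therefore
\[
\frac{\E R(x^{(k)})}{R(x^{(0)})}\leqslant2^{-\frac\theta2\lfloor k/(nL^3M)\rfloor}\leqslant4\cdot2^{-k/(44L^4M\kappa)},
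\]
the case $R(x^{(0)})=0$ being trivial. We conclude with $(\ln2)/44\geqslant1/64$.
\end{proof}

Asymptotically, only the directions orthogonal to $c$ matter. We set
\[
\mu_c=\min\big\{\|f\|_\infty^2 : f\in\CH,\ \|f\|_\CH=1,\ \langle f,c\rangle=0\big\}\in[\mu,d_1^2].
\]

\begin{corollary}\label{cor:asymptotic}
Under the assumption of Theorem~\ref{thm:main}-(ii),
\[
\limsup_{k\to\infty}\big(\E R(x^{(k)})\big)^{1/k}\leqslant\exp\Big(-\frac{\sqrt{\mu_c\fb}}{64L^4M}\Big).
\]
\end{corollary}

\begin{proof}
We may assume $\mu<\mu_c$; fix $\mu'\in(\mu,\mu_c)$. In the proof of (ii), the definition of $\mu$ is applied only to the vectors $g$ of \eqref{eq:certificate}. These satisfy $|\langle c,g\rangle|\leqslant\sqrt{R(x_p)}\|g\|_\CH$, and $R$ tends to zero uniformly over all runs. By compactness of the unit sphere of $\CH$, we have $\|g\|_\infty^2\geqslant\mu'\|g\|_\CH^2$ from some deterministic cycle onwards. As $\mu'\fb\leqslant1$, the proof applies from that cycle with $\mu'$ in place of $\mu$. We then let $\mu'\to\mu_c$.
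\end{proof}

\begin{remark}[Other normalisations]
For the BI rule, the proofs of Theorem~\ref{thm:main}-(ii) and Corollary~\ref{cor:asymptotic} do not use $Q_{i,i}=1$. They hold after any positive diagonal change of variables, with $\mu$, $\mu_c$ and $\fb$ computed in the new variables. For instance, take an iterate $x$ with $\varrho(x)\leqslant1/2$ and normalise so that $\|\Pi_xQe_i\|_\CH=1$ for all $i$. Lemma~\ref{lem:angle} gives $\delta_i\in[2/3,2]$, and hence
\[
\sqrt{\mu_c\fb}\geqslant\tfrac13\sqrt{\mu_\infty/(r-1)} .
\]
The square root thus also applies to the constant of Theorem~\ref{thm:lower}.
\fin
\end{remark}

\begin{remark}[Depth, work and storage]\label{rem:work}
The depth only requires an upper bound on $\log\kappa$. The default choice $M=3L+6$ covers every problem with $\kappa\leqslant N^2$. Beyond this range, the bound exceeds the $N^2$ calls after which conjugate gradient terminates.

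At round $t$, it suffices to store the sums $g_{0,a}$ for $a\in A(t)$, and nested $Q$-orthonormal bases of the corresponding spaces $V_a$ (modulo the kernel of $Q$) with their potentials. These are $\mathcal O(M^2)$ vectors. As $A(t^-)\subseteq A(t-1)$, they can be updated by Gram--Schmidt orthogonalisation in $\mathcal O(NM^3)$ operations per round, plus $\mathcal O(N)$ per sampled or called column. With the default depth, the amortised cost of an iteration is $\mathcal O(N)$, and the storage is $\mathcal O(N\log^2N)$.
\fin
\end{remark}

\section{Examples}
\label{sec:examples}

We consider the exponential kernel on a graded mesh, that is,
\[
Q_{i,j}=\exp(-|\zeta_i-\zeta_j|),\qquad\zeta_i=(i/N)^2 .
\]
The gaps are $\gamma_i=\zeta_{i+1}-\zeta_i=(2i+1)/N^2\leqslant2/N$. Since $Q$ is the covariance matrix of an Ornstein--Uhlenbeck process, the Markov property gives
\begin{equation}\label{eq:OU}
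\|f\|_\CH^2=f_1^2+\sum_{i<N}\frac{(f_{i+1}-\mathrm e^{-\gamma_i}f_i)^2}{1-\mathrm e^{-2\gamma_i}} .
\end{equation}
The same formula holds for each principal submatrix, with its own gaps. Below, $N$ is large and the implied constants are absolute.

\begin{example}[Corrected descent]
On the cube $\|f\|_\infty\leqslant1$, alternating signs maximise every term of \eqref{eq:OU}. Hence
\[
1/\mu=1+\sum_{i<N}\coth(\gamma_i/2)=\Theta(N^2\log N).
\]
For $n\geqslant2$, split $[0,1]$ into $n-1$ equal intervals. Let $U$ be spanned by $c$ and by one potential $Qe_j$ for each interval containing a mesh point $\zeta_j$. As $\|Qe_i-Qe_j\|_\CH^2\leqslant2|\zeta_i-\zeta_j|$, we get $d_n^2\leqslant2/(n-1)$. Since $d_1\leqslant1$, this gives $\fb\geqslant1/4$ and $\kappa=\mathcal O(N\sqrt{\log N})$, for every $c$. With the default depth,
\[
\mathcal O\big(N\log^{11/2}(N)\log(4/\varepsilon)\big)
\]
column calls therefore ensure $\E R(x^{(k)})\leqslant\varepsilon R(x^{(0)})$.

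This power of $N$ is optimal among methods whose iterates are supported on the called columns. Take $c_i=(-1)^i$ for $i\geqslant N/2$, and $c_i=0$ otherwise. Then \eqref{eq:OU} gives $R(0)=\Omega(N^2)$. For $x$ supported on $I\subseteq[N]$, it also gives
\[
R(0)-R(x)\leqslant c_I^TQ_{I,I}^{-1}c_I=\mathcal O(N|I|),
\]
because each non-zero term of the sum involves a gap of size $\Omega(1/N)$. Halving $R(0)$ thus requires $|I|=\Omega(N)$.
\end{example}

\begin{example}[Uncorrected descent]
Let $c$ be arbitrary, with $R_*>0$. If $\zeta_i\leqslant1/3$ and $\zeta_j\geqslant2/3$, the triangle inequality for the sines of angles between lines gives
\[
\delta_i+\delta_j\geqslant(1-Q_{i,j}^2)^{1/2}\geqslant(1-\mathrm e^{-2/3})^{1/2}>2/3 .
\]
In one of these two ranges, all the distances $\delta_i$ are therefore at least $1/3$. In particular, $\ai\leqslant9$.

This range contains $\Omega(N)$ consecutive indices. Set $f_i=(-1)^i\beta_1$ on its first half, $f_i=(-1)^i\beta_2$ on its second half, and $f_i=0$ elsewhere. We can choose $\beta_1$ and $\beta_2$ so that $\langle f,c\rangle=0$ and $\max\{|\beta_1|,|\beta_2|\}=1$. Then $\max_if_i^2/\delta_i^2\leqslant9$, while $\Omega(N)$ terms of \eqref{eq:OU} equal $\coth(\gamma_i/2)\geqslant N$. Hence $1/\mu_\infty=\Omega(N^2)$. By Theorem~\ref{thm:lower}, there are initial vectors from which the uncorrected descent needs $\Omega(N^2)$ iterations to divide $R$ by four, whatever the rule.
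\end{example}

\begin{example}[Spectral bounds]
Testing $Q$ on $e_1-e_2$ gives $\lambda_{\min}\leqslant3/N^2$. By \eqref{eq:OU}, the principal submatrix with indices $i\geqslant N/2$ has smallest eigenvalue $\Omega(1/N)$. By interlacing, at least half of the ratios $\lambda_j/\lambda_{\min}$ are $\Omega(N)$. We obtain the following counts for reducing the error by a constant factor.
\begin{center}
\begin{tabular}{ll}
\toprule
Quantity & Order\\
\midrule
Bound $1/(\iota_Q\ai)$ of \cite{ZHG} & $\Omega(N^3)$\\
Worst case of the uncorrected descent, any rule & $\Omega(N^2)$\\
Bound $N/\sqrt{\lambda_{\min}}$ of \cite{LS,AZ} & $\Omega(N^2)$\\
Spectral sum $\sum_j(\lambda_j/\lambda_{\min})^{1/2}$ & $\Omega(N^{3/2})$\\
Bound of Theorem~\ref{thm:main} & $\mathcal O(N\log^{11/2}N)$\\
\bottomrule
\end{tabular}
\end{center}
Up to logarithms, the solver of \cite{DS} runs in time $N^2\bar\kappa^{1/2}+m^\omega$. Here $\omega$ is the matrix-multiplication exponent, and $\bar\kappa$ is a generalised mean of the ratios $\lambda_j/\lambda_{\min}$ with the $m$ largest omitted. In this example, that expression is of order at least $\min\{N^{5/2},N^\omega\}$, while the corrected descent takes $N^2$ operations up to logarithms.

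Both constants of Theorem~\ref{thm:main} matter here. Replacing either $\mu$ by $\iota_Q$, or $\fb$ by $\ai/(r-1)$, would raise $\kappa$ to $\Omega(N^{3/2})$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Optimal rescaling makes the residual orthogonal to the iterate, and \cite{ZHG} derives the factor $\ai$ from this one condition. Imposing a polylogarithmic number of further orthogonality conditions turns the exponent $\iota_Q\ai$ into $\sqrt{\mu\fb}$, up to logarithms, and preserves the original guarantee.

The result has limitations. The new bound holds in expectation and in exact arithmetic. The factor $64L^4M$ is large, so the gain is proved only for large or ill-conditioned problems, and we make no claim about practical performance. The bound is not uniformly better than that of \cite{DS}, which benefits more from rapid spectral decay. The comparisons of Section~\ref{sec:examples} concern general-purpose methods, as that particular matrix has a tridiagonal inverse. It remains open whether the logarithmic factors can be removed, and whether deterministic corrections can achieve the same rate.

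\appendix
\section{Proof of Lemma~\ref{lem:bregman}}
\label{sec:appendix}

\begin{proof}
We have $B(f,0)=\|f\|_L^2\geqslant\|f\|_\infty^2$. Identity \eqref{eq:three} follows by expansion, and $B\geqslant0$ by convexity. At $g\neq0$, the second derivative of $\frac12\|\cdot\|_L^2$ along $f$ is
\[
(L-1)\|g\|_L^{2-L}\sum_i|g_i|^{L-2}f_i^2-(L-2)\frac{\big(J(g)^Tf\big)^2}{\|g\|_L^2}.
\]
By H\"older's inequality, this is at most $(L-1)\|f\|_L^2$. As $N^{1/L}\leqslant2$, we also have $\|f\|_L\leqslant2\|f\|_\infty$. Taylor's formula gives \eqref{eq:smooth} when the segment from $g$ to $g+f$ avoids the origin, and the general case follows by continuity.

Finally, set $u=J(g')-J(g)$. From \eqref{eq:three} and \eqref{eq:smooth}, we get
\[
0\leqslant B(g',g)+4L\|f\|_\infty^2+2u^Tf,\qquad f\in\BR^N .
\]
Choosing $f_i=-\|u\|_1\sign(u_i)/(4L)$ yields \eqref{eq:coco}.
\end{proof}

\end{document}
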